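\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{deft}{Definition}
\newtheorem{example}{Example}
\newtheorem*{Rem}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mm}{m_{\max}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Asymptotically Optimal Moduli for the Robust Chinese Remainder Theorem: A Sharp Range Law for Any Fixed Number of Channels and Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Robust Chinese Remainder Theorem (RCRT), a number is recovered from its residues modulo $L$ moduli, each at most $\mm$, when every residue carries an error smaller than $\tau$. We determine the largest dynamic range over \emph{all} real moduli, asymptotically as $\mm/\tau\to\infty$ with $L$ fixed. If up to $f$ residues at unknown positions may also be arbitrary, and $k=L-2f\ge2$, it equals
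\[
(1+o(1))\,\frac{\mm^{k}}{k\,(2\tau)^{k-1}} .
\]
This is $2^{k-1}/k$ times the range of common-factor designs operated at their usual error bound. For integer moduli and integer errors of size at most $t\ge1$, the denominator becomes $(2t+1)^k-(2t)^k$. One set of moduli attains the law for all $f$ at once. The proof shows that the normalized CRT coefficients of all subsets of $L$ pairwise coprime integers can be prescribed independently, to any accuracy, subject to one relation per subset. The moduli obtained in this way are doubly exponential in $L$. For $f=0$ and $L\ge3$ we also give closed-form moduli of practical size. Their ratio $\mm/(2\tau)$ is within $11$ of the optimum whenever the range is at least $\mm(4L)^{L-1}/L$. Finally, for large $\mm$, one set of moduli comes within a factor $1-\varepsilon$ of the law on any prescribed number of layers, provided that consecutive error bounds differ by a sufficiently large factor depending only on $L$ and $\varepsilon$.
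\end{abstract}

\section{Introduction}
The Chinese Remainder Theorem (CRT) represents a large number by several small residues. This representation is used in residue arithmetic, phase unwrapping, modulo analog-to-digital converters and analog accelerators for neural networks~\cite{yan,demirkiran}. In most of these settings the residues are measured, and so they contain errors.

Two error models are common. In CRT codes~\cite{mandelbaum,grs}, a few residues are arbitrary and the others are exact. In the Robust CRT (RCRT)~\cite{wangxia,multistage}, every residue has a small error. A bank of analog channels is exposed to both, since every channel is noisy and some may fail.

For \emph{given} moduli, the trade-off between dynamic range and error bound is well understood~\cite{towards,hxiao,guoxia}. Much less is known about which moduli to use. Yan, Gan, Liu and Hu~\cite{yan} posed this problem under a bound on the largest modulus. They solved it for $L\le4$ among moduli $m\Gamma_i$, with pairwise coprime $\Gamma_i$, operated over their full range. They also designed layered systems with two moduli and left larger $L$ for future work. It remained open how large the range can be when the moduli are unrestricted, and whether optimality on one set of channels is compatible with optimality on the others. The second question decides what can be achieved when channels fail.

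This paper answers both questions for every fixed $L$, in the limit of a large modulus bound. The contributions are as follows.
\begin{itemize}
\item \textbf{A sharp range law.} We find the optimal dynamic range up to a factor $1+o(1)$, for arbitrary per-channel error bounds and $f\le(L-2)/2$ faulty channels (Theorem~\ref{thm:law}). We do the same for integer moduli and errors, under a coprimality condition that equal error bounds always satisfy. A single set of moduli is asymptotically optimal on every subset of at least two channels.
\item \textbf{Independence of subsystems.} The robustness of a subset of coprime moduli is governed by its CRT coefficients. There are exponentially many subsets and only $L$ moduli, yet the coefficients of all subsets can be prescribed together (Theorem~\ref{thm:indep}). This is the main new tool.
\item \textbf{Closed-form moduli.} For $L\ge3$, equal error bounds and no faults, an explicit formula gives moduli that are optimal up to an absolute additive constant in $\mm/(2\tau)$, once the range exceeds an explicit threshold (Theorem~\ref{thm:closed}).
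\item \textbf{Layered design for every $L$.} For large $\mm$, any number of layers with well-separated error bounds can be nearly optimal at the same time, on all subsets of at least two channels (Theorem~\ref{thm:layers}).
\end{itemize}

Section~\ref{sec:review} fixes the model and reviews earlier work. Section~\ref{sec:law} proves the range law. Sections~\ref{sec:closed} and~\ref{sec:layers} give the closed-form and layered designs, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\textbf{Notations:} We write $[L]=\{1,\dots,L\}$ and $\T=\R/\Z$. The distance from $\alpha$ to the nearest integer is $\|\alpha\|$, and $\mathbf 1$ is the all-one vector. A \emph{subsystem} is a set $I\subseteq[L]$ with $|I|\ge2$. A vector $\theta\in\T^I$ is \emph{zero-sum} if $\sum_i\theta_i=0$ in $\T$.

\section{Literature Review}\label{sec:review}
A signal $x\in[0,N)$ is observed through real moduli $0<m_i\le\mm$. Channel $i$ reports
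\begin{equation}
\tilde r_i=x-n_im_i+e_i,\qquad n_i=\lfloor x/m_i\rfloor ,
\end{equation}
where $n_i$ is the folding integer. Given positive error bounds $\boldsymbol\tau=(\tau_1,\dots,\tau_L)$, we call channel $i$ \emph{sound} if $|e_i|<\tau_i$ and \emph{faulty} otherwise. When all bounds are equal we write $\tau$.

\begin{deft}[Robust reconstruction]
The moduli are \emph{robust on $[0,N)$ against $f$ faults} if some decoder returns $n_i$ for every sound channel whenever $x\in[0,N)$ and at most $f$ channels are faulty. The decoder is not told which channels are faulty. The supremum of such $N$ is the \emph{dynamic range}. We write $N_I(\boldsymbol\tau)$ for the dynamic range of the channels in $I$ alone, with $f=0$.
\end{deft}

For $f=0$ this is the usual definition~\cite{wangxia,yan}. When $f<L/2$, the median of the unfolded readings is within $\max_i\tau_i$ of $x$. In the \emph{integer model} of~\cite{guoxia}, the numbers $m_i$, $x$, $N$ and $e_i$ are integers, and channel $i$ is sound if $|e_i|\le t_i$, where $t_i$ is an integer.

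\subsection{Common-Factor Systems and CRT Codes}
\begin{proposition}[Wang and Xia~\cite{wangxia}]\label{prop:wx}
Let $m_i=m\Gamma_i$ with pairwise coprime integers $\Gamma_i$. For $\tau=m/4$, these moduli are robust on $[0,m\prod_i\Gamma_i)$ without faults.
\end{proposition}

With $k$ moduli, the range so obtained is at most $\mm^k/(4\tau)^{k-1}$. In the integer model it is at most $\mm^k/(4t+1)^{k-1}$. Moduli with other patterns of common divisors are analyzed in~\cite{multistage}. CRT codes correct $f$ arbitrary residues with $2f$ redundant moduli~\cite{mandelbaum,grs}. Small and unrestricted errors are treated together, for polynomial moduli, in~\cite{poly}.

\subsection{Layers and Moduli Selection}
Fixed moduli tolerate larger errors on shorter ranges, which gives a staircase of \emph{layers}. For two moduli the staircase follows the Euclidean algorithm~\cite{towards}. For general moduli it is characterized in~\cite{hxiao}, and for unequal error bounds by Guo and Xia~\cite{guoxia}. These characterizations evaluate a given set of moduli. The designs of~\cite{yan} maximize the bound $m/4$ of Proposition~\ref{prop:wx}, and for $L=2$ they also prescribe the number of layers.

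\subsection{Related Geometric Results}
Our upper bound is a standard packing argument for a tube around a curve, as in analog coding~\cite{vc}. Sloane, Vaishampayan and Costa~\cite{svc} showed that projections of $\Z^L$ approximate every $(L-1)$-dimensional lattice up to similarity. This suggests the fault-free real case of our range law, and the powers of $b$ in Section~\ref{sec:closed} are borrowed from the constructions in~\cite{vc,svc}. Those works concern a single Euclidean packing. They do not treat bounded moduli, integer moduli or several subsystems at once.

We use two further known tools. One is the tiling by notched cubes~\cite{stein}, in the cyclic form due to Buzaglo and Etzion~\cite{be}. The other is a lemma of Davenport on lattice bases~\cite{davenport}.

\section{Optimal Moduli for Multi-modular Systems}\label{sec:law}
\subsection{Upper Bound}
We first reduce faults to subsystems, by the argument behind the Singleton bound.

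\begin{lemma}[Faults and subsystems]\label{lem:faults}
Let $k=L-2f\ge2$. In both models, the dynamic range against $f$ faults equals $\min_{|I|=k}N_I$.
\end{lemma}
\begin{IEEEproof}
Say that $x\in[0,N)$ \emph{explains} an observation if at most $f$ channels are faulty relative to $x$. Suppose that all subsystems of size $k$ are robust on $[0,N)$. Two explanations share at least $k$ sound channels, so their folding integers agree on every shared sound channel. The decoder can therefore take $n_i$ from any explanation in which channel $i$ is sound.

Conversely, suppose that $x$ and $x'$ have different folding integers on a set $I$ of size $k$, but can give the same sound readings there. Complete the observation with the exact residues of $x$ on $f$ further channels and those of $x'$ on the remaining $f$. Both numbers explain it, so every decoder fails on one of them.
\end{IEEEproof}

For a subsystem $I$, define
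\begin{equation}
V_I=\sum_{i\in I}\ \prod_{j\in I\setminus\{i\}}2\tau_j,\qquad
R_I=\prod_{i\in I}(2t_i+1)-\prod_{i\in I}2t_i .
\end{equation}

\begin{lemma}[Volume bound]\label{lem:volume}
All moduli satisfy $N_IV_I\le\prod_{i\in I}(m_i+2\tau_i)$. In the integer model, $N_IR_I\le\prod_{i\in I}(m_i+2t_i)$.
\end{lemma}
\begin{IEEEproof}
Let $I$ be robust on $[0,N)$. The signals with a given folding vector form an interval, say of length $\ell$. Their sound readings fill the set swept out when the box $\prod_i(-\tau_i,\tau_i)$ is moved by $\ell\mathbf 1$. This set has volume $\ell V_I+\prod_i2\tau_i$. The sets for different folding vectors are disjoint and lie in $\prod_i(-\tau_i,m_i+\tau_i)$. The lengths $\ell$ add up to $N$, which gives the first bound.

In the integer model, exactly $R_I$ sound error vectors have $e_i=-t_i$ for at least one $i$. Suppose that $(x,e)$ and $(x',e')$, with such errors, give the same readings. Their folding vectors agree, so $x\mathbf 1+e=x'\mathbf 1+e'$. If $x>x'$, then $e_i'>-t_i$ for all $i$, which is excluded. By symmetry $x=x'$, and hence $e=e'$. So there are $NR_I$ distinct readings, among at most $\prod_i(m_i+2t_i)$ possible ones.
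\end{IEEEproof}

\subsection{CRT Coefficients and Robustness}
To reach this bound we keep the form $m_i=m\Gamma_i$, with pairwise coprime $\Gamma_i$, but use only part of the full range. Put $P_I=\prod_{i\in I}\Gamma_i$, and let $u_{I,i}$ be the inverse of $P_I/\Gamma_i$ modulo $\Gamma_i$. The \emph{CRT coefficients} of $I$ are
\[
\theta_I=(u_{I,i}/\Gamma_i)_{i\in I}\in\T^I .
\]
By the classical reconstruction formula, if $X\equiv y_i\pmod{\Gamma_i}$ for all $i\in I$, then
\begin{equation}\label{eq:crt}
X/P_I=\theta_I\cdot y\quad\text{in }\T .
\end{equation}
Taking $X=1$ gives $\sum_i\theta_{I,i}=1/P_I$. Thus $\theta_I$ is nearly zero-sum when the moduli are large.

For positive $\boldsymbol\sigma$, let $Y_I(\boldsymbol\sigma)$ be the finite set of nonconstant $y\in\Z^I$ for which some $c\in[-\frac12,\frac12]$ satisfies $|y_i+c|<\sigma_i$ for all $i\in I$. For $\theta\in\T^I$ put
\[
\lambda(\theta,\boldsymbol\sigma)=\min_{y\in Y_I(\boldsymbol\sigma)}\|\theta\cdot y\| ,
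\]
with the value $1$ if the set is empty. This is a continuous function of $\theta$.

\begin{lemma}[Range from coefficients]\label{lem:range}
$N_I(\boldsymbol\tau)\ge mP_I\,\lambda(\theta_I,2\boldsymbol\tau/m)-m-2\max_i\tau_i$.
\end{lemma}
\begin{IEEEproof}
Let $\boldsymbol\sigma=2\boldsymbol\tau/m$. Suppose that $x$ and $x'$ give the same sound readings on $I$, with folding vectors differing by $d\ne0$. Then $\xi=(x-x')/m$ satisfies $|\xi-d_i\Gamma_i|<\sigma_i$. Let $X$ be an integer nearest to $\xi$, and put $y_i=X-d_i\Gamma_i$.

If $y$ is constant, the numbers $d_i\Gamma_i$ all equal one nonzero multiple of $P_I$, so $|\xi|>P_I-\max_i\sigma_i$. Otherwise $y\in Y_I(\boldsymbol\sigma)$, with $c=\xi-X$, and \eqref{eq:crt} gives $|\xi|\ge P_I\lambda(\theta_I,\boldsymbol\sigma)-\frac12$. In both cases $|x-x'|$ is at least the stated bound.
\end{IEEEproof}

For example, let $\tau=m/2$, which is twice the bound of Proposition~\ref{prop:wx}. Then $Y_I$ consists of the nonconstant $0/1$ vectors and their negatives. For $|I|=k$ it follows that
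\begin{equation}\label{eq:balanced}
\lambda(\mathbf 1/k,\mathbf 1)=1/k .
\end{equation}
So if all coefficients are close to $1/k$, the error bound can be doubled at the cost of a factor of about $k$ in range. Doubling $m$ under the same modulus bound costs a factor of about $2^{k-1}$.

By Lemma~\ref{lem:faults}, we need good coefficients on all $\binom Lk$ subsystems, and we have only $L$ integers to choose. The next theorem shows that the subsystems do not constrain one another.

\begin{theorem}[Independence of subsystems]\label{thm:indep}
Let $L\ge2$ and $\varepsilon>0$. For every subsystem $I$, let $\theta_I^*\in\T^I$ be an arbitrary zero-sum vector. Then there are integers $a_1,\dots,a_L$ and $D\ge1$ such that, for every sufficiently large integer $n$, the numbers $\Gamma_i=nD+a_i$ are pairwise coprime and
\[
\|\theta_{I,i}-\theta^*_{I,i}\|<\varepsilon\qquad\text{for all subsystems $I$ and all $i\in I$.}
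\]
\end{theorem}
The proof is in Appendix~A.

\begin{corollary}\label{cor:transfer}
Fix $L$, $m>0$, $\varepsilon>0$, zero-sum vectors $\theta_I^*$, and finitely many vectors $\boldsymbol\tau$. For every sufficiently large $\mm$ there are moduli $m_i=m\Gamma_i\le\mm$, with pairwise coprime $\Gamma_i$ and $\mm-m_i=O(1)$, such that
\[
N_I(\boldsymbol\tau)\ge(1-\varepsilon)\,\lambda(\theta_I^*,2\boldsymbol\tau/m)\,\frac{\mm^{|I|}}{m^{|I|-1}}
\]
for every subsystem $I$ and each of the given $\boldsymbol\tau$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:indep} with an accuracy that lowers each of the finitely many values of $\lambda$ by a factor no worse than $1-\varepsilon/2$. Take the largest $n$ with $m\Gamma_i\le\mm$ for all $i$. Then $mP_I=(1-o(1))\mm^{|I|}/m^{|I|-1}$, and Lemma~\ref{lem:range} gives the claim.
\end{IEEEproof}

For unequal bounds and for the integer model, the right targets come from the notched cube. The next lemma is a form of~\cite[Theorem~7]{be}. We include a proof for completeness.

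\begin{lemma}[Notched-cube coefficients]\label{lem:chair}
Let $s_1,\dots,s_k$ be positive integers with $\gcd(s_i,s_j+1)=1$ for all $i,j$. Put
\[
R=\prod_i(s_i+1)-\prod_is_i,\qquad w_i=\prod_{j<i}(s_j+1)\prod_{j>i}s_j .
\]
Then $\theta=(w_i/R)_i$ is zero-sum, and $\lambda(\theta,\boldsymbol\sigma)\ge1/R$ whenever $\sigma_i\le s_i+\frac12$ for all $i$.
\end{lemma}
\begin{IEEEproof}
The sum of the $w_i$ telescopes to $R$. Every $y\in Y_{[k]}(\boldsymbol\sigma)$ has $|y_i|\le s_i$. It therefore suffices to show that an integer vector with $|y_i|\le s_i$ and $\sum_iw_iy_i=cR$, $c\in\Z$, is constant.

Put $z=y-c\mathbf 1$, so that $\sum_iw_iz_i=0$. We claim that there are integers $\kappa_0,\dots,\kappa_k$ with
\[
\kappa_0=\kappa_k=0,\qquad z_i=(s_i+1)\kappa_i-s_i\kappa_{i-1}.
\]
Suppose that $w_i(z_i+s_i\kappa_{i-1})+\sum_{j>i}w_jz_j=0$, as is the case for $i=1$. If $i<k$, divide by $\prod_{j<i}(s_j+1)$ and reduce modulo $s_i+1$. By coprimality, $z_i+s_i\kappa_{i-1}=(s_i+1)\kappa_i$ for an integer $\kappa_i$. Since $(s_i+1)w_i=s_{i+1}w_{i+1}$, the same relation holds for $i+1$. For $i=k$ it gives $z_k=-s_k\kappa_{k-1}$. This proves the claim.

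Suppose that the cyclic sequence $\kappa$ is not constant. Choose $i$ with $\kappa_i=\max\kappa>\kappa_{i-1}$ and $j$ with $\kappa_j=\min\kappa<\kappa_{j-1}$. Then $y_i-y_j\ge\kappa_i-\kappa_j+s_i+s_j>s_i+s_j$, which is impossible. Hence $\kappa=0$ and $z=0$.
\end{IEEEproof}

\subsection{The Range Law}
\begin{theorem}[Optimal dynamic range]\label{thm:law}
Fix $L\ge2$ and the error bounds. Let $k=L-2f\ge2$, and let $N_f^\star$ be the supremum of the dynamic range against $f$ faults over all moduli that are at most $\mm$. As $\mm\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] In the real model,
\[
N_f^\star=(1+o(1))\,\frac{\mm^k}{\max_{|I|=k}V_I}.
\]
For equal bounds the denominator is $k(2\tau)^{k-1}$.
\item[(ii)] In the integer model, if $t_i\ge1$ and $\gcd(t_i,2t_j+1)=1$ for all $i,j$, then
\[
N_f^\star=(1+o(1))\,\frac{\mm^k}{\max_{|I|=k}R_I}.
\]
Equal bounds $t\ge1$ satisfy the condition, and the denominator is then $(2t+1)^k-(2t)^k$.
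\end{enumerate}
Moreover, in each case one set of moduli has $N_I=(1+o(1))\mm^{|I|}/V_I$, respectively $(1+o(1))\mm^{|I|}/R_I$, for all subsystems $I$. It is therefore asymptotically optimal for all $f$ at once.
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:faults} and~\ref{lem:volume}, it suffices to prove the lower bounds on $N_I$ in the last statement, up to a factor arbitrarily close to $1$.

(ii) Take $m=1$, $s_i=2t_i$ and $\tau_i=t_i+\frac14$. Robustness in the real model with these bounds implies robustness in the integer model. For each $I$, let $\theta_I^*$ be the vector that Lemma~\ref{lem:chair} assigns to $(s_i)_{i\in I}$. Then $\lambda(\theta_I^*,2\boldsymbol\tau)\ge1/R_I$, and Corollary~\ref{cor:transfer} applies.

(i) Given $\varepsilon>0$, choose $\mu>0$ and positive integers $q_i$ with $2\tau_i\le\mu q_i\le2(1+\varepsilon)\tau_i$. Let $h$ be a positive multiple of $\prod_iq_i$, and put $s_i=hq_i$ and $m=\mu/h$. Every prime factor of $s_i$ divides $h$, so $\gcd(s_i,s_j+1)=1$. Also $2\tau_i/m\le s_i$. Lemma~\ref{lem:chair} and Corollary~\ref{cor:transfer} give $N_I\ge(1-\varepsilon)\mm^{|I|}/W_I$ for all $I$ and all large $\mm$, where
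\[
W_I=\frac1m\Big(\prod_{i\in I}(\mu q_i+m)-\prod_{i\in I}\mu q_i\Big).
\]
As $h\to\infty$, $W_I$ tends to $\sum_i\prod_{j\ne i}\mu q_j\le(1+\varepsilon)^{|I|-1}V_I$. So one fixed large $h$ gives $W_I\le(1+\varepsilon)^LV_I$ for all $I$.
\end{IEEEproof}

Relative to Proposition~\ref{prop:wx}, the range grows by the factor $2^{k-1}/k$. This is $4/3$ for $k=3$, $2$ for $k=4$ and $16$ for $k=8$. In the integer model with $t=1$, the divisor $5^{k-1}$ is replaced by $3^k-2^k$.

\begin{example}
The integers $(113,123,124)$ have CRT coefficients $(75/113,\,86/123,\,79/124)$, which are close to $-\mathbf 1/3$. For $\tau=m/2$ we get $\lambda=37/123$, and Lemma~\ref{lem:range} gives a range of at least $518442\,m$. With the same $\tau$ and $\mm=124m$, Proposition~\ref{prop:wx} gives at most $124\cdot60\cdot61\,m=453840\,m$.
\end{example}

\subsection{Decoding}
For equal real bounds, the optimum can be reached with a reduction to continued-fraction decoding of CRT codes~\cite{mandelbaum,grs}.

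\begin{corollary}[Efficient reconstruction]\label{cor:decode}
Fix $L$, $\tau$ and $0<\varepsilon<1$, and let $k=L-2f\ge2$. For all large $\mm$ there are moduli at most $\mm$ that are robust against $f$ faults on $[0,N)$, where $N=(1-\varepsilon)\mm^k/(k(2\tau)^{k-1})$. They can be decoded with a number of arithmetic operations polynomial in $L$ and $\log(\mm/\tau)$.
\end{corollary}
\begin{IEEEproof}
Use Corollary~\ref{cor:transfer} with $m=2\tau$ and $\theta_I^*=\mathbf 1/|I|$. Robustness follows from \eqref{eq:balanced} and Lemma~\ref{lem:faults}.

Write $x/m=X+c$ with $X\in\Z$ and $0\le c<1$. On a sound channel, the integer nearest to $\tilde r_i/m-c$ is congruent to $X$ modulo $\Gamma_i$. As $c$ runs through $[0,1)$, the rounded vector takes at most $L+1$ values, and we try all of them.

For the correct vector, let $W\in[0,P)$ be its CRT solution, where $P=P_{[L]}$. Let $E$ be the product of the faulty $\Gamma_i$. Then $(W-X)/P$ has denominator dividing $E$. For large $\mm$ we have $2XE^2<(1-\varepsilon)(\mm/m)^L\le P$. By Legendre's criterion, $(W-X)/P$ is therefore a convergent of $W/P$. This leaves $O(L\log P)$ candidates $\hat X$ in total.

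For each integer candidate, test whether some $\hat x\in[m\hat X,m\hat X+m)\cap[0,N)$ explains the observation. The folding integers are constant on this interval, so the test only compares $L$ intervals. The true $X$ passes. Any explanation $\hat x$ shares a sound channel and its folding integer with $x$, so $|\hat x-x|<2\tau$. Since $3\tau<m_i/2$ for large $\mm$, every sound channel has $n_i$ equal to the integer nearest to $(\hat x-\tilde r_i)/m_i$.
\end{IEEEproof}

\begin{Rem}
Appendix~A is constructive, but its moduli are large. For Corollary~\ref{cor:decode} it applies once $\mm/\tau\ge(L/\varepsilon)^{O(L^42^L)}$. The next section avoids this cost when there are no faults.
\end{Rem}

\section{Closed-Form Moduli without Faults}\label{sec:closed}
We now take the design problem in the form used in~\cite{yan}. Given $\mm$ and a required range $\rho\,\mm$, let $\tau^\star$ be the supremum of the common error bounds that $L$ real moduli can tolerate with $f=0$.

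\begin{theorem}[Closed-form design]\label{thm:closed}
Let $L\ge3$.
\begin{enumerate}
\item[(i)] For an integer $b\ge2L+1$, put
\[
w=\Big\lfloor\frac{b-1}{L}\Big\rfloor,\qquad A=w(1+b+\dots+b^{L-2})-b^{L-2}.
\]
Then the moduli
\begin{equation}\label{eq:closed}
m_j=\frac{A}{A+b^{j-1}}\,\mm\quad(1\le j<L),\qquad m_L=\mm
\end{equation}
are robust on $[0,A\mm)$ with $\tau=\mm/(2(b+3))$.
\item[(ii)] Let $Q=(L\rho)^{1/(L-1)}$, and assume that $Q\ge4L$. Then
\[
\frac{\mm}{2(Q+9)}\le\tau^\star\le\frac{\mm}{2(Q-2)} .
\]
The moduli \eqref{eq:closed} with $b=\lceil Q\rceil+5$ meet the lower bound.
\end{enumerate}
\end{theorem}
The proof is in Appendix~B. Designs based on Proposition~\ref{prop:wx} have $\tau\le\mm/(4\rho^{1/(L-1)})$. As $\rho\to\infty$, Theorem~\ref{thm:closed} exceeds this value by the factor $2L^{-1/(L-1)}$, which tends to $2$ as $L$ grows.

\begin{example}
Table~\ref{tab:ex} revisits~\cite[Example~1]{yan}, where $\mm=100$ and $\rho=10^4$. For each $L$ we take a value of $b$ with $A\ge\rho$. The error bound improves by about $16\%$ for $L=3$ and by $25\%$ for $L=4$.
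\end{example}

\begin{table}[ht]
\centering
\caption{Error bounds for $\mm=100$ and range $10^6$}\label{tab:ex}
\begin{tabular}{cccccc}
\toprule
$L$ & $b$ & $A$ & $\tau$ in \cite{yan} & $\tau$ for \eqref{eq:closed} & Upper bound on $\tau^\star$\\
\midrule
3 & 175 & 10033 & 0.243 & 0.281 & 0.293\\
4 & 37 & 11294 & 1.000 & 1.250 & 1.553\\
\bottomrule
\end{tabular}
\end{table}

\section{Layered Design for Any Number of Moduli}\label{sec:layers}
A layered system serves several error bounds with the same moduli, each on its own range. As in~\cite{towards}, each layer has its own decoder, which assumes that $x$ lies in the range of that layer. Lemma~\ref{lem:volume} limits every layer separately. If the layers are well separated, all these limits can be approached together.

\begin{theorem}[Simultaneously near-optimal layers]\label{thm:layers}
For every $L\ge2$ and $\varepsilon>0$ there is a constant $C=C(L,\varepsilon)$ with the following property. Let $K\ge1$, and let $\tau^{(1)},\dots,\tau^{(K)}$ be positive numbers with $\tau^{(j)}\ge C\tau^{(j+1)}$ for $j<K$. Then for every sufficiently large $\mm$ there is one set of $L$ moduli, each at most $\mm$, such that
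\[
N_I(\tau^{(j)})\ge(1-\varepsilon)\,\frac{\mm^{|I|}}{|I|\,(2\tau^{(j)})^{|I|-1}}
\]
for every layer $j$ and every subsystem $I$.
\end{theorem}
The proof is in Appendix~C. By Lemma~\ref{lem:faults}, each layer is also nearly optimal against every number $f\le(L-2)/2$ of faults.

\begin{Rem}
The constant $C$ does not depend on $K$. The error bounds may therefore form an arbitrarily long geometric progression, as they approximately do in the Fibonacci design of~\cite{yan} for $L=2$. The required size of $\mm$ does depend on the chosen layers.
\end{Rem}

\section{Conclusion and Future Work}\label{sec:concl}
For a fixed number of real moduli and a large modulus bound, the volume bound is asymptotically the only limit on RCRT systems. One set of moduli approaches it on all subsystems and on all of a prescribed family of well-separated layers. This determines the optimal range when small errors and arbitrary faults occur together. The corresponding single-layer law holds for integer moduli with equal error bounds, and more generally under the condition of Theorem~\ref{thm:law}(ii). Without faults, explicit moduli come close to the optimum already at moderate sizes.

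Three questions remain open. We do not know whether moduli of size polynomial in $L$ can approach the law when $f>0$. We have not determined the smallest layer spacing $C(L,\varepsilon)$. Finally, the integer constant is not determined here when the coprimality condition fails.

\section*{Appendix A: Proof of Theorem~\ref{thm:indep}}
We take $\Gamma_i=b+c_i$ with fixed offsets $c_i$. Each pair $\{i,j\}$ receives its own prime factor $p$ of $c_j-c_i$. Changing $b$ modulo $p$ then moves only the coefficients of channels $i$ and $j$, and the movements in different subsystems are controlled by different digits of one fraction.

\smallskip
\noindent\textbf{1) Choice of offsets.}
Fix an integer $B\ge\max(2,2L/\varepsilon)$. Choose distinct primes $p_{ij}>2B^{2^L}$ for $1\le i<j\le L$. They all exceed $L$. By the CRT, there are multiples $c_1,\dots,c_L$ of $L!$ such that, for every pair $i<j$ and $p=p_{ij}$,
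\begin{equation}\label{eq:offsets}
c_i\equiv0,\qquad c_j\equiv p,\qquad c_l\equiv B^{2^{l-1}}\ \ (l\ne i,j)\pmod{p^2}.
\end{equation}
The numbers $B^{2^{l-1}}$ are distinct and lie strictly between $0$ and $p$. Hence $p_{ij}$ divides $c_j-c_i$ exactly once and divides the difference of no other pair. In particular, the $c_i$ are distinct. Put $D=\prod_{i<j}|c_j-c_i|$.

Call an integer $b$ \emph{admissible} if $\gcd(b+c_i,c_j-c_i)=1$ for all $i\ne j$. This says exactly that the numbers $b+c_i$ are pairwise coprime, and it depends only on $b$ modulo $D$. Admissible integers exist. For each prime $q\mid D$ with $q\le L$, take $b\equiv1\pmod q$. For each prime $q\mid D$ with $q>L$, take $b$ outside the classes $-c_1,\dots,-c_L$ modulo $q$.

\smallskip
\noindent\textbf{2) Limiting coefficients.}
Let $\Delta_{I,i}=\prod_{l\in I\setminus\{i\}}(c_l-c_i)$, which divides $D$. For admissible $b$, let $v$ be an inverse of $b+c_i$ modulo $\Delta_{I,i}$, and put
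\[
\psi_{I,i}(b)=-v/\Delta_{I,i}\in\T .
\]
This depends only on $b$ modulo $D$.

Now let $b$ be large and $\Gamma_i=b+c_i$. Then $P_I/\Gamma_i\equiv\Delta_{I,i}\pmod{\Gamma_i}$, so $u_{I,i}\Delta_{I,i}+v\Gamma_i=1$ for a suitable inverse $v$. Dividing by $\Gamma_i\Delta_{I,i}$ gives the classical reciprocity relation
\begin{equation}\label{eq:recip}
\theta_{I,i}=\psi_{I,i}(b)+\frac1{\Gamma_i\Delta_{I,i}} .
\end{equation}
Thus $\theta_I$ tends to $\psi_I(b)$ as $b$ grows within its class modulo $D$. Since $\sum_i\theta_{I,i}=1/P_I\to0$, the vector $\psi_I(b)$ is zero-sum.

\smallskip
\noindent\textbf{3) Changing $b$ at one prime.}
Fix $i<j$ and $p=p_{ij}$, and let $b$ be admissible. Then $b+c_i\equiv b+c_j\equiv b\not\equiv0\pmod p$. Take any $b'$ with $b'\equiv b\pmod{D/p}$ and $b'\not\equiv0\pmod p$. It is again admissible. Define $\nu\in\{0,\dots,p-1\}$ by
\begin{equation}\label{eq:nu}
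(b')^{-1}-b^{-1}\equiv\nu\prod_{l\ne i,j}B^{2^{l-1}}\pmod p .
\end{equation}
As $p\nmid D/p$, the residue of $b'$ modulo $p$ can be any nonzero value. So every value of $\nu$ except one occurs.

If $p\nmid\Delta_{I,l}$, then $\psi_{I,l}(b')=\psi_{I,l}(b)$. It remains to consider $I\supseteq\{i,j\}$ and $l\in\{i,j\}$. Write $\Delta_{I,i}=p\Delta'$ and $\Delta_{I,j}=p\Delta''$. By \eqref{eq:offsets},
\[
\Delta'\equiv-\Delta''\equiv\prod_{l\in I\setminus\{i,j\}}B^{2^{l-1}}\pmod p .
\]
Let $v$ and $v'$ be inverses of $b+c_i$ and $b'+c_i$ modulo $\Delta_{I,i}$. They agree modulo $\Delta'$, so $v'-v=\Delta'\omega$ for an integer $\omega$. Reducing modulo $p$ and using \eqref{eq:nu} gives
\[
\omega\equiv\nu B^{h(I)}\pmod p,\qquad\text{where }h(I)=\sum_{l\notin I}2^{l-1}.
\]
Hence $\psi_{I,i}$ changes by $-\omega/p$. The same computation with $\Delta''$ shows that $\psi_{I,j}$ changes by $+\omega/p$. With $\mathbf e_i$ denoting the unit vectors, we have
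\begin{equation}\label{eq:move}
\psi_I(b')-\psi_I(b)=
\begin{cases}
B^{h(I)}\dfrac{\nu}{p}\,(\mathbf e_j-\mathbf e_i),& I\supseteq\{i,j\},\\[6pt]
0,&\text{otherwise.}
\end{cases}
\end{equation}

\smallskip
\noindent\textbf{4) Independent control of the subsystems.}
The exponents $h(I)$ are distinct integers in $[0,2^L)$. The base-$B$ digit of $\nu/p$ in position $h(I)+1$ determines $B^{h(I)}\nu/p$ modulo $1$ to within $1/B$. Each string of $2^L$ leading digits describes an interval of length $B^{-2^L}>2/p$. That interval contains at least two fractions $\nu/p$, and at least one of them is available. Therefore the scalars $B^{h(I)}\nu/p$ in \eqref{eq:move} can be placed within $1/B$ of arbitrary prescribed elements of $\T$, for all $I\supseteq\{i,j\}$ at once.

\smallskip
\noindent\textbf{5) Conclusion.}
Start from any admissible $b_0$. Each vector $\theta_I^*-\psi_I(b_0)$ is zero-sum, so it can be written as
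\[
\sum_{i<j,\ i,j\in I}\omega_{I,ij}(\mathbf e_j-\mathbf e_i),\qquad\omega_{I,ij}\in\T .
\]
For instance, one may use only the pairs with $i=\min I$. Apply Steps 3 and 4 once for each pair $i<j$, with the prescribed values $\omega_{I,ij}$. The changes \eqref{eq:move} add up, and each coordinate is affected by at most $L-1$ pairs. The resulting admissible $b$ therefore satisfies $\|\psi_{I,i}(b)-\theta^*_{I,i}\|<L/B\le\varepsilon/2$ for all $I$ and $i$. Put $a_i=b+c_i$. By \eqref{eq:recip}, the theorem holds for all large $n$.\hfill$\blacksquare$

\smallskip
By Bertrand's postulate, the primes can be chosen with $\log p_{ij}=O(2^L\log B)$. The least nonnegative offsets then give $\log D=O(L^42^L\log B)$. Corollary~\ref{cor:decode} needs only $B=O(L^3/\varepsilon)$, which gives the size stated after it.

\section*{Appendix B: Proof of Theorem~\ref{thm:closed}}
\subsection*{Part (i): Robustness}
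Note that $b\ge7$ and $w\ge2$. Put $M=b+3=\mm/(2\tau)$, and let $a_j=\mm/m_j=1+b^{j-1}/A$ for $j<L$. Since $A\ge b^{L-2}+b^{L-3}$, we have $a_{L-1}\le2$. For $j\le L-2$ we have
\begin{equation}\label{eq:aj}
a_j\le\frac{b+2}{b+1},\qquad ba_j-a_{j+1}=b-1 .
\end{equation}

Suppose that two signals in $[0,A\mm)$ give the same sound readings, and let $d$ be the difference of their folding vectors. We must show that $d=0$. We know that $|d_L|<A$ and that $|d_im_i-d_jm_j|<4\tau$ for all $i,j$. For $j<L$ put
\[
u_j=d_j-d_L-\frac{b^{j-1}d_L}{A},\qquad
U_j=\frac{d_jm_j-d_Lm_L}{2\tau}=\frac{Mu_j}{a_j}.
\]
Then $|U_j|<2$ and $|U_i-U_j|<2$. The numbers
\[
z_j=bu_j-u_{j+1}\quad(1\le j\le L-2),\qquad z_*=w\sum_{j<L}u_j-u_{L-1}
\]
are integers, the last one by the definition of $A$.

\smallskip
\noindent\textbf{1) The $z_j$ may be taken in $\{0,1\}$.}
By \eqref{eq:aj},
\[
Mz_j=(b-1)U_j+a_{j+1}(U_j-U_{j+1}).
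\]
Hence $|Mz_j|$ and $|M(z_i-z_j)|$ are both less than $2(b-1)+8=2M$. So $|z_j|\le1$ and $|z_i-z_j|\le1$. Replacing $d$ by $-d$ if necessary, we may assume that all $z_j\in\{0,1\}$. Let $h=\sum_jz_j\le L-2$.

\smallskip
\noindent\textbf{2) The integer $z_*$ vanishes.}
Solving the recursion for $u_j$ gives
\begin{equation}\label{eq:uj}
u_j=\sum_{i=j}^{L-2}z_ib^{\,j-1-i}+b^{\,j-L+1}u_{L-1}.
\end{equation}
Thus $\sum_{j<L}u_j=\kappa+gu_{L-1}$, where
\[
\frac hb\le\kappa\le\frac h{b-1},\qquad g=1+b^{-1}+\dots+b^{-(L-2)}<\frac b{b-1}.
\]
Since $A/b^{L-2}=wg-1$, we have $(wg-1)a_{L-1}=wg$. Therefore
\[
z_*=w\kappa+(wg-1)u_{L-1}=w\Big(\kappa+\frac gMU_{L-1}\Big).
\]
As $g/M<1/b$, it follows that $|z_*|<wL/(b-1)\le1$. Hence $z_*=0$, and
\begin{equation}\label{eq:last}
-U_{L-1}=\frac{\kappa M}{g}\ge h\,\frac Mb\Big(1-\frac1b\Big)\ge h .
\end{equation}
Because $|U_{L-1}|<2$, we conclude that $h\le1$.

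\smallskip
\noindent\textbf{3) The case $h=1$ is impossible.}
Suppose that $z_j=1$. Since $wg-1\ge w/2$,
\[
0>u_{L-1}=-\frac{w\kappa}{wg-1}\ge-\frac2{b-1}.
\]
By \eqref{eq:uj}, $u_j\ge\frac1b\big(1-\frac2{b-1}\big)$. Together with \eqref{eq:aj} and \eqref{eq:last}, this gives
\[
U_j-U_{L-1}\ge\frac{b+3}b\Big(2-\frac2{b-1}-\frac1{b+2}-\frac1b\Big)
=2+\frac1b\Big(2-\frac8{b-1}-\frac1{b+2}-\frac3b\Big).
\]
The right side exceeds $2$ for $b\ge7$, which is a contradiction.

\smallskip
So $h=0$ and $\kappa=0$. By \eqref{eq:last} and \eqref{eq:uj}, all $u_j$ vanish. From $u_1=0$ we get $A\mid d_L$. Hence $d_L=0$, and then $d=0$.

\subsection*{Part (ii): Bounds on $\tau^\star$}
Let $b=\lceil Q\rceil+5$, so that $b\ge4L$ and $b+3\le Q+9$. We have $w\ge(b-L)/L$ and $A\ge(w-1)b^{L-2}$. We also use $1-s\ge4^{-s}$ for $0\le s\le\frac12$, and $2L\ln4\le5(L-1)$ for $L\ge3$. These give
\[
LA\ge b^{L-1}\Big(1-\frac{2L}b\Big)\ge b^{L-1}e^{-5(L-1)/b}\ge(b-5)^{L-1}\ge L\rho .
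\]
Part (i) now yields the lower bound.

For the upper bound, suppose that some moduli tolerate $\tau$ on $[0,\rho\,\mm)$, and put $M=\mm/(2\tau)$. As $\rho>1$, at least two folding vectors occur. Any two residue vectors differ by less than $\mm$ in each coordinate, so robustness forces $M>1$. Lemma~\ref{lem:volume} gives $L\rho M\le(M+1)^L$. Therefore
\[
Q\le(M+1)\Big(1+\frac1M\Big)^{1/(L-1)}\le(M+1)\Big(1+\frac1{2M}\Big)\le M+2 ,
\]
which is the upper bound.\hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem~\ref{thm:layers}}
We use the following result of Davenport~\cite{davenport}; see also~\cite[Ch.~I, Theorem~II]{cassels}. \emph{Given $c_1,\dots,c_{n-1}\in\R^n$, for every sufficiently large real $r$ there is a basis $a_1,\dots,a_n$ of $\Z^n$ with $|a_i-rc_i|<r^{1/2}$ for all $i<n$.} Applying it to the points of a finite net gives a uniform version. For each $\beta>0$ there is an $r_0$ such that, for all $r\ge r_0$ and all $c_i\in[-2,2]^n$, some basis has $|a_i-rc_i|\le\beta r$ for $i<n$.

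Fix $0<\eta<\frac12$ and $2\le k\le L$, and put $n=k-1$. We construct one target vector for all subsystems of size $k$.

\smallskip
\noindent\textbf{1) Setup.}
Let $H=\R^k/\R\mathbf 1$, with the norm $\osc(y)=\max_iy_i-\min_iy_i$. Let $\mathcal Z$ be the image of $\Z^k$ in $H$. Zero-sum vectors $\theta\in\T^k$ are the same as homomorphisms $\mathcal Z\to\T$. The kernel of $\mathbf 1/k$ has index $k$. Its nonzero elements have $\osc\ge2$, since it contains no nonconstant $0/1$ vector.

Fix a basis $g_1,\dots,g_n$ of this kernel. Let $|y|$ be the largest absolute coordinate of $y\in H$ in this basis, and choose $\gamma$ with $|y|\le\gamma\osc(y)$ for all $y$. There is a $\delta\in(0,1)$ such that, for every $s>0$, any vectors $v_i\in\mathcal Z$ with $|v_i-sg_i|\le\delta s$ have three properties:
\begin{enumerate}
\item[(a)] They form a basis of $H$, in which the coordinates of any $y$ are at most $2|y|/s$ in absolute value.
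\item[(b)] Their nonzero integer combinations have $\osc\ge2s/(1+\eta)$.
\item[(c)] They generate a subgroup of $\mathcal Z$ of index between $(1-\eta)ks^n$ and $(1+\eta)ks^n$.
\end{enumerate}
This holds because the linear map $g_i\mapsto v_i/s$ is close to the identity when $\delta$ is small.

Say that $\theta$ has \emph{scale} $s$ if its kernel has such a basis. If this kernel has index $R$, then the values of $\theta$ are exactly the multiples of $1/R$ in $\T$. The vector $\mathbf 1/k$ has scale $1$.

\smallskip
\noindent\textbf{2) Passing to a larger scale.}
We claim that there is a constant $C_0=C_0(k,\eta)$ with the following property. If $\theta$ has scale $s$ and index $R$, and $s'\ge C_0s$, then some $\theta'$ of scale $s'$ satisfies
\begin{equation}\label{eq:drift}
\|\theta'\cdot y-\theta\cdot y\|\le\frac{2|y|}{s'R}\qquad(y\in\mathcal Z).
\end{equation}

Identify $\ker\theta$ with $\Z^n$ through its basis $v_1,\dots,v_n$, and note that $|v_i|\le2s$. By (a), the vectors $sg_i$ have coordinates in $[-2,2]$. Apply Davenport's result with $r=s'/s$ and $\beta=\delta/(2n)$. It gives $v_1',\dots,v_{n-1}'$ that are part of a basis of $\ker\theta$ and satisfy $|v_i'-s'g_i|\le\delta s'$. For $n=1$ this step is empty.

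The solutions of $\theta\cdot y=1/R$ form a coset of $\ker\theta$. So one of them, say $v_n'$, satisfies $|v_n'-s'g_n|\le2ns$. This is at most $\delta s'$ if $C_0\ge2n/\delta$. Let $\chi(y)$ be the last coordinate of $y$ in the basis $v_1',\dots,v_n'$, and define
\[
\theta'\cdot y=\theta\cdot y-\chi(y)/R .
\]
Then \eqref{eq:drift} follows from (a), and every $v_i'$ lies in $\ker\theta'$.

Conversely, let $y\in\ker\theta'$. Since $\theta\cdot y$ is a multiple of $1/R$, the number $\chi(y)$ is an integer. The vector $y-\chi(y)v_n'$ lies in $\ker\theta$ and in the real span of $v_1',\dots,v_{n-1}'$. As these vectors are part of a basis of $\ker\theta$, it is an integer combination of them. So $v_1',\dots,v_n'$ is a basis of $\ker\theta'$, and the claim is proved.

\smallskip
\noindent\textbf{3) All layers at once.}
Let $C\ge\max(C_0,\,3,\,1+4\gamma/\eta)$. Put
\[
m=2(1+\eta)\tau^{(K)},\qquad s_j=\frac{\tau^{(j)}}{\tau^{(K)}},\qquad\sigma_j=\frac{2\tau^{(j)}}m=\frac{s_j}{1+\eta}.
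\]
Start from $\theta^{(K)}=\mathbf 1/k$. Step 2 gives successively $\theta^{(K-1)},\dots,\theta^{(1)}$, where $\theta^{(j)}$ has scale $s_j$ and some index $R_j$. By (c) and $C\ge3$, we have $R_1\ge\dots\ge R_K$.

Let $y\in Y_{[k]}(\sigma_j\mathbf 1)$. Then $0<\osc(y)<2\sigma_j$, so $|y|\le2\gamma s_j$. By (b), $y\notin\ker\theta^{(j)}$, and hence $\|\theta^{(j)}\cdot y\|\ge1/R_j$. By \eqref{eq:drift},
\[
\|\theta^{(1)}\cdot y-\theta^{(j)}\cdot y\|\le\sum_{l<j}\frac{4\gamma s_j}{s_lR_{l+1}}\le\frac{4\gamma}{(C-1)R_j}\le\frac\eta{R_j}.
\]
Using (c) once more, we obtain for every $j$
\[
\lambda(\theta^{(1)},\sigma_j\mathbf 1)\ge\frac{1-\eta}{R_j}\ge\frac{1-\eta}{(1+\eta)^k}\cdot\frac1{k\,\sigma_j^{k-1}} .
\]

The number $m$ does not depend on $k$. Take $C$ large enough for every $k\le L$, and use the vector $\theta^{(1)}$ constructed for $k$ as the target of every subsystem of size $k$. Corollary~\ref{cor:transfer}, with accuracy $\eta$, gives moduli with
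\[
N_I(\tau^{(j)})\ge\frac{(1-\eta)^2}{(1+\eta)^L}\cdot\frac{\mm^{|I|}}{|I|\,(2\tau^{(j)})^{|I|-1}}
\]
for all $I$ and $j$. Choosing $\eta$ small in terms of $L$ and $\varepsilon$ completes the proof.\hfill$\blacksquare$

\end{document}
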